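# Algebraic Independence of Count and Sum Features Is Decidable under Universal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when numerical features over a database satisfy no polynomial equation of any degree. We consider COUNT and SUM features (without DISTINCT) over joins with negation and comparisons, on rational data, under universal constraints such as keys and denial constraints. We show that a finite basis of all their equations is computable. Deciding that there is no equation is NEXPTIME-complete, although the least degree of an equation can be non-elementary in the size of the input. For connected, constant-free feature schemas, this decides whether polynomial models of every degree are identifiable in the sense of Kimelfeld and Ré.

## 1 Introduction

The parameters of a learned model are meaningful only if data can determine them. Kimelfeld and Ré [14, 15] formalize this requirement for features that are database queries: a statistic is *identifiable* if some instance makes its columns linearly independent. They study the property for Boolean conjunctive features, and name numerical features as a future direction.

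Numerical features raise a question that is vacuous for Boolean ones, which always satisfy π² = 1. *Does a statistic remain identifiable when the learner adds products of features, of arbitrary degree?* A given equation among the features can be tested on small instances. The difficulty is that no degree is given, and that integrity constraints create equations of their own.

We answer the question for count and sum features under universal constraints.

1. All equations are determined by finitely many *templates*, which are databases with parts that can be repeated at will.
2. The absence of equations is certified by the Jacobian of one small template.
3. The least degree of an equation can be a tower of exponentials, so testing the degrees in turn does not give an elementary algorithm.

These results concern equations that hold in all instances. For connected, constant-free feature schemas, they transfer to identifiability from a single instance.

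## 2 Formal Framework

### 2.1 Aggregate Features

As in [14], an *entity schema* **S** = (A, Σ, E) consists of a finite signature, a finite set of constraints, and an entity relation E. Instances are finite and satisfy Σ. Relations have positive arity, and the constants are the rational numbers.

A *join formula* is a conjunction of relational atoms, in which every variable occurs, together with a *filter*. The filter is any Boolean combination of relational atoms and comparisons (=, <). A *universal constraint* has the form ¬∃**v** φ(**v**), where φ is a join formula. Keys, functional dependencies, denial constraints and full tuple-generating dependencies are universal. **Throughout, Σ consists of universal constraints.**

An *aggregate feature* π(**x**) is a finite sum of terms

$$\sum_{\mathbf y\,:\,\varphi(\mathbf x,\mathbf y)} p(\mathbf x,\mathbf y),$$

where φ is a join formula with E(**x**) among its conjuncts, and p is a rational polynomial. Taking p = 1 gives COUNT, and taking p = y₁ gives SUM. No variable is projected away before aggregating.

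A *statistic* is a sequence Π = (π₁, …, πₙ) of aggregate features, and (**S**, Π) is a *feature schema*. We let k ≥ 1 bound the lengths of the tuples **y**, and h bound the degrees of the polynomials p. Exponents are written in unary.

A *dependence* is a polynomial P ∈ ℚ[z₁, …, zₙ] such that P(Πᴵ(e)) = 0 for every instance I and entity e ∈ Eᴵ. The dependences form an ideal Dep(Π). We call Π *algebraically independent* if Dep(Π) = 0.

### 2.2 Structures and Templates

A *structure* is a linearly ordered set, possibly infinite, with relations over A and a marked tuple e. It contains the constants of the join formulas in their natural order. These constants and the entries of e are *fixed*, and the other elements are *points*. Substructures are induced and keep the fixed elements. A structure is *legal* if it satisfies E(e) and Σ. This holds if and only if all its finite substructures are legal.

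For a finite set X of points, let c(X) be the value of Π at e in the substructure on X. Here we evaluate the polynomials p with an indeterminate u_v in place of each non-constant element v, so c(X) ∈ ℚ[**u**]ⁿ. We say that P *vanishes on* X, or on that substructure, if P(c(X)) is the zero polynomial.

A finite legal structure becomes an instance under any order-preserving assignment of rationals that fixes the constants. These assignments are the rational points of a nonempty open set. Hence P is a dependence if and only if it vanishes on every finite legal structure.

A *template* τ is a legal structure whose set of points is a disjoint union

$$K\ \cup\ (Y_1\times\mathbb N)\ \cup\dots\cup\ (Y_s\times\mathbb N),\qquad s\ge 0.$$

The *core* K and the *petals* Yⱼ are finite, and Yⱼ × {i} is the i-th *copy* of Yⱼ. We require *invariance*: the truth of an atom or comparison is unchanged when the copy numbers within each petal are changed in an order-preserving way. The members of K, Y₁, …, Yₛ are the *positions* of τ, and their number is its *size*.

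For **a** ∈ ℕˢ, let τ(**a**) be the substructure with the core and the first aⱼ copies of each Yⱼ. Give all copies of a position the same indeterminate. By invariance, c(τ(**a**)) then equals

$$\Phi_\tau(\mathbf a,\mathbf u)=\sum_{b_1+\dots+b_s\le k}q_{\mathbf b}(\mathbf u)\prod_j\binom{a_j}{b_j},$$

where the vector $q_{\mathbf b}$ is the contribution of the tuples that meet exactly the first bⱼ copies of each Yⱼ. Thus Φ_τ is a polynomial map of degree at most k + h. The *rank* of τ is the rank of its Jacobian with respect to (**a**, **u**), over the field of rational functions.

Let Ann(τ) be the ideal of all P with P(Φ_τ) = 0. A dependence annihilates Φ_τ for every **a** ∈ ℕˢ, and hence identically. Therefore

$$\mathrm{Dep}(\Pi)\subseteq \mathrm{Ann}(\tau).\tag{1}$$

*Example.* Let π₁ and π₂ count the purchases and the returns of a customer. Let π₃ count the pairs of a purchase and a later return, and π₄ the pairs of a return and a later purchase. If Σ forbids simultaneous events, then z₃ + z₄ − z₁z₂ is a dependence. The template with a₁ purchases, followed by a₂ returns and then a₃ purchases, has

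$$\Phi_\tau=(a_1+a_3,\ a_2,\ a_1a_2,\ a_2a_3).$$

Its rank is 3, so this dependence generates all the others.

We use two standard facts about polynomial maps.

- **(F1)** Ann(τ) = 0 if and only if τ has rank n. This is the Jacobian criterion (see [1]).
- **(F2)** The members of Ann(τ) of degree at most (k + h)ⁿ have the same zero set in ℂⁿ as Ann(τ). Indeed, the graph of Φ_τ has degree at most (k + h)ⁿ by Bézout's inequality, projection does not increase degree, and a variety of degree δ is the zero set of polynomials of degree at most δ [11].

## 3 Polynomial Identifiability

**Problem 1 (Algebraic independence).** Given a feature schema (**S**, Π), determine whether Π is algebraically independent.

We first relate this problem to [14]. Let Π^{≤d} list the monomials of degree at most d in the features. It is *identifiable* if some instance makes its matrix, with one row per entity, linearly column independent.

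A feature schema is *connected* if its join formulas have no constants and, in each of them, the atoms outside the filter form a connected hypergraph. This condition plays the role of additivity in [14].

**Proposition 1.** *For a connected feature schema, Π^{≤d} is identifiable if and only if Π has no nonzero dependence of degree at most d.*

*Proof.* Such a dependence is a column dependence in every instance. Suppose that there is none, and take an instance I whose matrix has maximum rank. If this matrix has a column dependence, then it has a rational one, which is a polynomial P ≠ 0.

Now P fails to vanish on some finite legal structure. Realize that structure as an instance I′, with values outside adom(I), such that P is nonzero at its marked entity. By connectedness, every match of a join formula in I ∪ I′ lies within I or within I′. So I ∪ I′ satisfies Σ and has the rows of both instances. Its rank is larger, a contradiction. ∎

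Our results are as follows. Theorems 1 and 2 do not require connectedness.

**Theorem 1.** *For every statistic Π of aggregate features under universal constraints, there are finitely many templates τ₁, …, τₘ such that*

$$\mathrm{Dep}(\Pi)=\mathrm{Ann}(\tau_1)\cap\dots\cap \mathrm{Ann}(\tau_m).$$

*Such templates, and generators of Dep(Π), are computable from (**S**, Π).*

**Theorem 2.** *A statistic of n aggregate features under universal constraints is algebraically independent if and only if some template of size at most kn has rank n. Problem 1 is NEXPTIME-complete. It is NP-complete when k, the arities, and the number of variables per constraint are at most a fixed w ≥ 3. Both lower bounds hold for connected feature schemas.*

Write tow(1) = 2 and tow(j + 1) = 2^{tow(j)}.

**Theorem 3.** *For every r ≥ 3, there is a connected feature schema with O(r) symbols that has a nonzero dependence, but none of degree at most tow(r − 2).*

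We note the closest earlier work.

- Without constraints, the independence of counts of connected patterns goes back to Whitney [19] and to Erdős, Lovász and Spencer [7]. Chen and Mengel [2] prove a version for conjunctive queries, which allows projection but not constraints, negation or comparisons.
- Cohen, Nutt and Sagiv [4], and recently Cohen [3], use small counterexamples to test a *given* equivalence of aggregate or multiset queries. Lemma 1 below is of this kind.
- Templates originate in Ramsey's decision procedure for universal sentences [18], which settles the case of one feature that counts the elements. Their polynomial counts appear in [9].
- Pouzet [17] applies Ramsey arguments to a related algebra of substructure counts, and Hrushovski et al. [12] compute all polynomial invariants of affine programs.

To our knowledge, it was not known that finitely many templates account for all dependences, or that Problem 1 is decidable. In contrast, *inequalities* between sums of count features are undecidable [13].

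## 4 Proofs

### 4.1 Set Functions of Bounded Order

Let F map the finite subsets of a set to an abelian group. We say that F has *order at most D* if $F(X)=\sum_{S\subseteq X}f(S)$ for some f that is zero on sets with more than D elements. For ring-valued functions, the order of a product is at most the sum of the orders.

Group the tuples **y** by the set of points they contain. This shows that each coordinate of c has order at most k. Hence X ↦ P(c(X)) has order at most k·deg P.

For disjoint finite sets K and S, define

$$\Delta_K(S)=\sum_{Z\subseteq S}(-1)^{|S\setminus Z|}F(K\cup Z)=\sum_{J\subseteq K}f(J\cup S).$$

Then Δ_K(∅) = F(K), and Δ_K(S) = 0 when |S| > D. For K ⊆ K′ and S disjoint from K′,

$$\Delta_{K'}(S)=\sum_{J\subseteq K'\setminus K}\Delta_K(J\cup S).\tag{2}$$

**Lemma 1.** *Let F have order at most D, let K ⊆ X, and suppose that F(X) ≠ 0. Then F(B) ≠ 0 for some B with K ⊆ B ⊆ X and |B ∖ K| ≤ D.*

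*Proof.* By (2), some J ⊆ X ∖ K has Δ_K(J) ≠ 0. For a minimal such J, we have |J| ≤ D and F(K ∪ J) = Δ_K(J). ∎

The next lemma finds a nonzero difference that no later enlargement of K can cancel.

**Lemma 2.** *Let F have bounded order, and suppose that every finite set has a finite superset X with F(X) ≠ 0. Then there are a finite set K₀ and pairwise disjoint finite sets V₀, V₁, … outside K₀, all of the same size (possibly zero), such that:*

1. *Δ_{K₀}(Vᵢ) ≠ 0 for every i;*
2. *for every finite K ⊇ K₀, we have Δ_K(Vᵢ) = Δ_{K₀}(Vᵢ) for all but finitely many i.*

*Proof.* For b ≥ 1, a *b-sunflower with kernel J* is an infinite family of sets J ∪ Vᵢ, where the Vᵢ have size b and are disjoint from each other and from J. Every infinite family of sets of bounded size contains a sunflower [8].

Let 𝓕_K = {S : Δ_K(S) ≠ 0}. Let b(K) be the largest b for which 𝓕_K contains a b-sunflower, with b(K) = 0 if 𝓕_K is finite. Equation (2) and the pigeonhole principle give the following.

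(∗) If K ⊆ K′ and 𝓕_{K′} contains a b-sunflower with kernel J′, then 𝓕_K contains a b-sunflower whose kernel includes J′.

Choose K₁ minimizing b(K₁), and put b = b(K₁). By (∗), b(K) = b for all K ⊇ K₁.

Suppose that b = 0. Let K₀ be the union of K₁ and all members of 𝓕_{K₁}. By (2), F is constant on the supersets of K₀, and by hypothesis the constant is nonzero. Take Vᵢ = ∅.

Suppose that b ≥ 1. We claim that the b-sunflowers in 𝓕_{K₁} have only finitely many kernels. Otherwise these kernels contain a b′-sunflower {J ∪ Qᵢ}. Repeatedly choose a new index i and a member J ∪ Qᵢ ∪ V of a b-sunflower with kernel J ∪ Qᵢ, such that Qᵢ ∪ V avoids everything chosen before. This is possible because only finitely many elements must be avoided. The chosen sets form a (b + b′)-sunflower in 𝓕_{K₁}, contradicting the definition of b.

Let K₀ be the union of K₁ and these finitely many kernels. The family 𝓕_{K₀} contains a b-sunflower. By (∗), the kernel of any such sunflower lies inside K₀. It is also disjoint from K₀, so it is empty. Let V₀, V₁, … be such a sunflower. This gives the first assertion.

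For K ⊇ K₀, all but finitely many Vᵢ avoid K, and for those,

$$\Delta_K(V_i)=\sum_{J\subseteq K\setminus K_0}\Delta_{K_0}(J\cup V_i).$$

A term with J ≠ ∅ is nonzero for only finitely many i, since otherwise J would be the kernel of a b-sunflower in 𝓕_{K₀}. This gives the second assertion. ∎

### 4.2 One Template per Structure

**Lemma 3.** *For every legal structure M, there are a template τ and a finite set K of points of M such that every member of Ann(τ) vanishes on every finite set X ⊇ K of points of M.*

*Proof.* Let L₀ be the finite-dimensional space of polynomials of degree at most d = (k + h)ⁿ. We construct subspaces L₀ ⊋ L₁ ⊋ ⋯ in rounds.

In round r, let F(X) be the linear map Lᵣ → ℚ[**u**] that sends P to P(c(X)). The function F has order at most kd. If F is zero on all finite supersets of some finite set Kᵣ, we stop.

Otherwise Lemma 2 gives a set Kᵣ and a sequence $(V^r_i)_i$. Pass to a subsequence on which the substructures on $K_r\cup V^r_i$ are isomorphic by maps that fix Kᵣ. The nonzero linear maps $\Delta_{K_r}(V^r_i)$ then differ only by a renaming of indeterminates. Let L_{r+1} ⊊ Lᵣ be their common null space.

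The dimension drops in each round, so we stop in some round R. Put K = K₀ ∪ ⋯ ∪ K_R.

*The template.* List each $V^r_i$ in increasing order. For each r < R and each nonempty set of places in these lists, take the sequence of the corresponding subtuples. Call the resulting sequences $(Z^1_i)_i,\dots,(Z^s_i)_i$. Each consists of pairwise disjoint tuples. The template τ has core K and one petal for each sequence, with one position for each place in its tuples.

Fix a nonprincipal ultrafilter on ℕ, and say "for most i" when the set of such i belongs to it. Consider finitely many copies of petals, listed by petal number and then by copy number. Let j₁ ≤ ⋯ ≤ jₜ be their petal numbers. We give the core together with these copies the labeled isomorphism type that

$$K,\ Z^{j_1}_{i_1},\ \dots,\ Z^{j_t}_{i_t}$$

has in M for most i₁, for most i₂, …, for most iₜ, with the quantifiers nested in this order.

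There are finitely many types, so exactly one is selected. In it the tuples are disjoint from each other and from K, since a finite set meets only finitely many members of each sequence. Omitting a copy only removes a vacuous quantifier, so the selected types are consistent. They depend only on j₁, …, jₜ, which gives invariance. Every finite substructure of τ embeds in M, so τ is legal.

*The conclusion.* Let P ∈ Ann(τ) ∩ L₀. Set **a** to zero, and then to each unit vector, in the identity P(Φ_τ) = 0. No indeterminates are identified in these cases. Hence P vanishes on K, and on $K\cup Z^j_i$ for every j and most i.

Suppose that P ∈ Lᵣ with r < R. For most i, P vanishes on K ∪ Z for all $Z\subseteq V^r_i$, so $\Delta_K(V^r_i)$ sends P to zero. By Lemma 2, this map equals $\Delta_{K_r}(V^r_i)$ for all but finitely many i. Thus P ∈ L_{r+1}. By induction P ∈ L_R, and so P vanishes on every X ⊇ K.

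Consequently, for X ⊇ K and all complex values of **u**, the vector c(X) is a common zero of Ann(τ) ∩ L₀. By (F2), it is a common zero of Ann(τ). ∎

### 4.3 Proof of Theorem 1

Let w ≥ 3 bound k, the arities, and the number of variables per constraint. By invariance, a template is determined by τ(w, …, w). Conversely, a legal invariant structure with w copies of each petal extends to a template. Indeed, any w elements of the extension can be moved into the first w copies, so the order axioms and Σ continue to hold. We can therefore effectively enumerate the templates as τ₁, τ₂, …, allowing repetitions. (If there is no legal structure, then Dep(Π) is the unit ideal and we take m = 0.)

Let 𝔞ⱼ = Ann(τ₁) ∩ ⋯ ∩ Ann(τⱼ), and let dⱼ bound the degrees in a finite generating set of 𝔞ⱼ. By (1), Dep(Π) ⊆ 𝔞ⱼ. Suppose that this inclusion is strict for all j.

Call a chain B₁ ⊆ ⋯ ⊆ Bₘ of finite legal structures *good* if, for each j,

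- Bⱼ has at most k(d₁ + ⋯ + dⱼ) points, and
- some member of 𝔞ⱼ does not vanish on Bⱼ.

Good chains of every length m exist. To see this, take a finite legal structure B on which some member of 𝔞ₘ does not vanish. For j ≤ m we have 𝔞ₘ ⊆ 𝔞ⱼ, so some generator of 𝔞ⱼ does not vanish on B. Start from the substructure B₀ without points, and apply Lemma 1 to that generator to extend B_{j−1} to Bⱼ inside B.

Prefixes of good chains are good, and there are finitely many good chains of each length up to isomorphism. By König's lemma there is an infinite good chain. Its union M is legal, so Lemma 3 gives a template τₗ and a finite set K. Choose j ≥ l with K ⊆ Bⱼ. Since 𝔞ⱼ ⊆ Ann(τₗ), every member of 𝔞ⱼ vanishes on Bⱼ. This is a contradiction, so Dep(Π) = 𝔞ₘ for some m.

To find m, compute generators of 𝔞₀ = (1), 𝔞₁, 𝔞₂, … by elimination [5], and stop when all the generators are dependences. This test is effective: by Lemma 1, P is a dependence if and only if it vanishes on the finitely many legal structures with at most k·deg P points. ∎

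### 4.4 Proof of Theorem 2

*The criterion.* A template of rank n implies independence, by (1) and (F1).

Conversely, suppose that Dep(Π) = 0. A finite intersection of nonzero polynomial ideals is nonzero. So Theorem 1 gives a template τ with Ann(τ) = 0, and by (F1) some n × n minor of its Jacobian is nonzero.

For a set X of positions, let τ|X be the template that keeps only these positions, with all their copies. Regard Φ_{τ|X} as a polynomial map in the variables of Φ_τ. A tuple **y** involves at most k positions, so X ↦ Φ_{τ|X} has order at most k, and so do its partial derivatives. The chosen minor, as a function of X, therefore has order at most kn. By Lemma 1, it is nonzero for some X with |X| ≤ kn.

*Upper bounds.* Guess τ(w, …, w) for a template of size at most kn. It has polynomially many elements. Check invariance, the order axioms and legality, and compute Φ_τ by enumerating tuples. Then guess values of the variables in {0, …, n(k + h)} at which the Jacobian has rank n. Such values exist whenever some minor is nonzero, because its degree is at most n(k + h). The procedure takes nondeterministic exponential time, and nondeterministic polynomial time for fixed w.

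*Lower bounds.* A single feature is algebraically independent exactly when it takes infinitely many values.

Satisfiability of relational sentences ∃**y** ∀**v** ψ, with ψ quantifier-free and **y** nonempty, is NEXPTIME-complete, and every satisfiable one has a finite model [16]. Add a first argument x to every relation in ψ, obtaining ψₓ. With new relations C, D and G, take the constraint

$$\neg\exists x,\mathbf y,\mathbf v\ \Big[C(x,\mathbf y)\wedge\bigwedge_j D(x,v_j)\wedge\neg\psi_x(\mathbf y,\mathbf v)\Big].$$

Let π(x) count the pairs (**y**, t) that satisfy

$$E(x)\wedge C(x,\mathbf y)\wedge\bigwedge_i D(x,y_i)\wedge G(x,t).$$

If π(e) > 0, then the set {v : D(e, v)} carries a model of the sentence. Conversely, a finite model yields instances with arbitrarily large π, by adding facts to G. Thus π is independent if and only if the sentence is satisfiable.

For fixed w, reduce from SAT. Represent the propositional variables of a formula θ by unary relations, impose ¬∃x [E(x) ∧ ¬θ(x)], and count the t with E(x) ∧ G(x, t). This feature is independent if and only if θ is satisfiable. Both reductions produce connected feature schemas. ∎

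### 4.5 Proof of Theorem 3

We use the shift graphs of Erdős and Hajnal [6], with the coloring argument of [10]. Let π(x) count the y with E(x) ∧ U(x, y). For each x, two relations R₁ and R₂ of arity r + 1 assign one of four colors to each r-tuple. The only constraint forbids elements y₀ < ⋯ < yᵣ, all satisfying U(x, yᵢ), for which (y₀, …, y_{r−1}) and (y₁, …, yᵣ) have the same color.

By Ramsey's theorem, π is bounded. Deleting facts of U preserves the constraint, so the values of π are exactly 0, …, N for some N. The least degree of a nonzero dependence is N + 1.

Put q₁ = 4 and $q_{j+1}=\binom{q_j}{q_j/2}$. All these numbers are even. We claim that N ≥ qᵣ.

Let Hⱼ be the digraph on the increasing j-tuples from {1, …, qᵣ}, with an arc from (y₀, …, y_{j−1}) to (y₁, …, yⱼ) whenever y₀ < ⋯ < yⱼ. The vertices of H_{j+1} are the arcs of Hⱼ, and they are adjacent when they are consecutive arcs.

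Suppose that Hⱼ is properly colored with q_{i+1} colors. View the colors as the subsets of size qᵢ/2 of a set of size qᵢ. Color each arc by an element that belongs to the color of its head but not to that of its tail. Consecutive arcs get different elements, so H_{j+1} is qᵢ-colorable. Since H₁ is qᵣ-colorable, Hᵣ is 4-colorable. This proves the claim.

Finally, q₃ = 20 and $q_{j+1}\ge 2^{q_j/2}$. Hence $q_{j+1}/4\ge 2^{q_j/4}$ for j ≥ 3, and qᵣ ≥ tow(r − 2). ∎

## 5 Concluding Comments

First, forbidden induced subgraphs and forbidden permutation patterns are expressible by universal constraints. So for every class of graphs or permutations defined by finitely many of them, Theorem 1 computes all polynomial identities among any given list of pattern counts.

Second, Theorem 1 extends to statistics that also contain the Boolean conjunctive features of [14], or the MIN or MAX of a variable over a join formula (with value 0 when there is no match). Split into cases according to which of these formulas have a match. Add one match of each, extremal for MIN and MAX, to the fixed elements. Each case is defined by universal conditions, and in it the new features are constants or values of fixed elements. The proof applies to each case, and we intersect the resulting ideals.

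Third, two questions remain open. We do not treat COUNT DISTINCT, whose set functions have unbounded order. And for feature schemas that are not connected, we decide algebraic independence across instances, but not whether each degree can be identified from a single instance.

## References

1. M. Beecken, J. Mittmann, and N. Saxena. Algebraic independence and blackbox identity testing. *Inf. Comput.*, 222, 2013.
2. H. Chen and S. Mengel. The logic of counting query answers. In *LICS*, 2017. arXiv:1501.07195.
3. S. Cohen. Few rows tell them apart: Equivalence of queries mixing set and bag semantics. arXiv:2609.09978, 2026.
4. S. Cohen, W. Nutt, and Y. Sagiv. Equivalences among aggregate queries with negation. *ACM Trans. Comput. Log.*, 6(2), 2005.
5. D. Cox, J. Little, and D. O'Shea. *Ideals, Varieties, and Algorithms*. Springer, 4th edition, 2015.
6. P. Erdős and A. Hajnal. On chromatic number of infinite graphs. In *Theory of Graphs (Tihany, 1966)*. Academic Press, 1968.
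7. P. Erdős, L. Lovász, and J. Spencer. Strong independence of graphcopy functions. In *Graph Theory and Related Topics*. Academic Press, 1979.
8. P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35, 1960.
9. A. Goodall, J. Nešetřil, and P. Ossona de Mendez. Strongly polynomial sequences as interpretations. *J. Appl. Log.*, 18, 2016.
10. C. C. Harner and R. C. Entringer. Arc colorings of digraphs. *J. Combin. Theory Ser. B*, 13, 1972.
11. J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theor. Comput. Sci.*, 24, 1983.
12. E. Hrushovski, J. Ouaknine, A. Pouly, and J. Worrell. Polynomial invariants for affine programs. In *LICS*, 2018.
13. Y. E. Ioannidis and R. Ramakrishnan. Containment of conjunctive queries: Beyond relations as sets. *ACM Trans. Database Syst.*, 20(3), 1995.
14. B. Kimelfeld and C. Ré. A database framework for classifier engineering. In *AMW*, 2015.
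15. B. Kimelfeld and C. Ré. A relational framework for classifier engineering. In *PODS*, 2017.
16. H. R. Lewis. Complexity results for classes of quantificational formulas. *J. Comput. Syst. Sci.*, 21(3), 1980.
17. M. Pouzet. When is the orbit algebra of a group an integral domain? Proof of a conjecture of P. J. Cameron. *RAIRO Theor. Inform. Appl.*, 42, 2008.
18. F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.*, 30, 1930.
19. H. Whitney. The coloring of graphs. *Ann. of Math.*, 33, 1932.
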